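\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Inexact Newton method with finitely many inexact projections for solving constrained smooth and nonsmooth equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inexact Newton method with feasible inexact projections of de Oliveira and Ferreira converges superlinearly if its forcing terms and its projection tolerances tend to zero. We show that, after a simple modification and under the same assumptions on the problem, the projection tolerance can be fixed at any value in $(0,1)$, and only finitely many projections are computed in the whole run. All iterates are feasible, and the superlinear rate and the order $1+\mu$ are preserved. We also determine the exact worst-case linear rate of the original method, which enlarges the admissible tolerances and the convergence radius. For sets with interior, a second variant needs only separating hyperplanes, such as those given by infeasible projections. It keeps feasibility and the order $1+\mu$, and the total number of hyperplanes has a bound that involves neither the accuracy nor the dimension. For a compact set in $\R^n$, a total of $2n$ linear minimizations suffices locally.
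\end{abstract}

\section{Introduction}\label{sec:intro}
Many complementarity and equilibrium models lead to the constrained equation
\begin{equation}\label{eq:prob}
x\in C,\qquad f(x)=0,
\end{equation}
where $\Omega\subseteq\R^n$ is open, $f:\Omega\to\R^m$ is locally Lipschitz continuous, and $C\subset\Omega$ is nonempty, closed and convex. For $m=n$, the inexact Newton method \cite{DES,MQ} computes from $x_k$ a point $y_k$ such that
\begin{equation}\label{eq:newton}
\|f(x_k)+V_k(y_k-x_k)\|\le\eta_k\|f(x_k)\|,\qquad V_k\in\partial f(x_k).
\end{equation}
The \emph{Newton-InexP method} of de Oliveira and Ferreira \cite{OF} takes $x_{k+1}=y_k$ if $y_k\in C$. Otherwise it takes a feasible inexact projection of $y_k$ onto $C$, with relative tolerance $\theta_k$.

The main theorem of \cite{OF} concerns a regular solution $\bar x$. If $q$ bounds the ratio $\|y_k-\bar x\|/\|x_k-\bar x\|$ and $\theta_k<\theta<1/2$, it gives local linear convergence with factor
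\begin{equation}\label{eq:old}
q+\sqrt{2\theta}\,(1+q),
\end{equation}
provided this number is less than one. For semismooth $f$, the rate is superlinear if $\eta_k\to0$ and $\theta_k\to0$. For $\mu$-order semismooth $f$, the order is $1+\mu$ if $\eta_k=O(\|f(x_k)\|^\mu)$ and $\theta_k=O(\|f(x_k)\|^{2\mu})$.

These requirements on $\theta_k$ are expensive. For the conditional gradient procedure used in \cite{OF,GM}, the standard bound on the number of linear minimizations is of order $1/(\theta_k\|y_k-x_k\|^2)$; see \cite{LZ}. With the tolerances required for quadratic convergence, this is of order at least $\|f(x_k)\|^{-4}$ at iteration $k$.

The closest later result that we know is due to Gon\c calves, Gon\c calves and Oliveira \cite{GGO}. They use Levenberg--Marquardt steps for smooth $f$, and replace nonsingularity by the error bound of \cite{KYF}. Their Proposition~1 allows $\sqrt\theta$ in place of $\sqrt{2\theta}$ in \eqref{eq:old}, but their superlinear rate still assumes $\theta_k\to0$. The constrained Levenberg--Marquardt and LP-Newton methods \cite{KYF,FFH} need less regularity, and solve an optimization problem over $C$ at every iteration. The superlinear method of \cite{CD} treats sets through their exact distance functions. With infeasible projections, R-linear convergence was proved in \cite{BFHIY} under a pair of error bounds. It is asked in \cite[Section~6]{OF} whether infeasible projections can preserve fast convergence, even under nonsingularity, and a negative answer is anticipated there.

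The purpose of this paper is to show that fast feasible convergence needs only a finite amount of projection work. The reason is that the unknown solution belongs to $C$. If $c$ is a relative interior point of $C$, then $C$ contains a truncated cone with vertex $\bar x$ around the segment $[\bar x,c]$. A Newton point can be moved into this cone by a displacement proportional to its own error. Projections are therefore needed only to find a suitable direction. Our results are the following.
\begin{itemize}
\item Theorem~\ref{th:main} removes both decay conditions on $\theta_k$ from the main theorem of \cite{OF}. It holds for every closed convex set, with no prior knowledge of an interior point or of the affine hull. The method uses finitely many projections, all with one fixed tolerance, and on average two membership tests per iteration.
\item The same theorem replaces \eqref{eq:old} by a smaller factor $\rho(q,\theta)$. This factor is also valid for the original method, and for that method it is exact (Proposition~\ref{pr:exact}).
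\item Theorem~\ref{th:cuts} obtains feasible iterates and order $1+\mu$ from a bounded total number of infeasible projections, which answers the question above affirmatively. It also covers the nonisolated solutions of \cite{GGO,KYF}. The dependence of the bound on $C$ is optimal (Proposition~\ref{pr:lower}).
\item For compact $C$, Theorem~\ref{th:lmo} obtains feasible iterates and order $1+\mu$ from $2n$ linear minimizations in total.
\end{itemize}

Several of our tools are classical. Tilting a Newton-type direction into the feasible set is used in feasible SQP methods \cite{PT}. Retraction toward a known interior point is used in radial and gauge methods \cite{Ren,Mha}. The count in Theorem~\ref{th:cuts} is the perceptron argument \cite{Nov}, and related finitely convergent schemes for convex inequalities appear in \cite{Pol}. To our knowledge, the results listed above are new.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:main} describes the methods and proves the two general theorems, which Section~\ref{sec:special} specializes. Section~\ref{sec:ex} contains worst-case examples, and Section~\ref{sec:concl} concludes.

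\section{Notations and definitions}\label{sec:not}
Norms are Euclidean. We write $B_\delta(x)$ and $\bar B_\delta(x)$ for the open and closed balls, $\aff Z$ for the affine hull of $Z$, and $S$ for the solution set of \eqref{eq:prob}, which is closed. The Clarke generalized Jacobian $\partial f(x)$ is the convex hull of all limits of Jacobians $f'(x_i)$ with $x_i\to x$. A sequence converges to $x^*$ \emph{with order} $1+\mu$ if $x_k\to x^*$ and $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^{1+\mu})$.

\begin{definition}
Let $m=n$. The function $f$ is \emph{regular} at $\bar x$ if $\partial f(\bar x)$ contains no singular matrix. A directionally differentiable $f$ is \emph{semismooth} at $\bar x$ if
$$
\sup_{V\in\partial f(x)}\|f(x)-f(\bar x)-V(x-\bar x)\|=o(\|x-\bar x\|)\qquad (x\to\bar x).
$$
It is \emph{$\mu$-order semismooth} at $\bar x$, where $0<\mu\le1$, if the left side is $O(\|x-\bar x\|^{1+\mu})$.
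\end{definition}

A \emph{membership test} decides whether a given point lies in $C$. The method of \cite{OF} makes one such test per iteration. We use two further kinds of information about $C$.

\begin{definition}[\cite{OFS,OF}]\label{def:proj}
For $x\in C$, $y\in\R^n$ and $\theta\ge0$, the \emph{feasible inexact projections} of $y$ relative to $x$ are the elements of
$$
P_C(y,x,\theta):=\{w\in C:\ \langle y-w,z-w\rangle\le\theta\|y-x\|^2\ \text{ for all } z\in C\}.
$$
\end{definition}

This set contains the exact projection of $y$, and it grows with $\theta$.

\begin{definition}\label{def:cut}
A \emph{cut} at a point $z\notin C$ is a unit vector $\nu$ such that $\langle\nu,u-z\rangle\ge0$ for all $u\in C$.
\end{definition}

\begin{remark}\label{rem:cut}
Let $w$ be the projection of $z$ onto a closed convex set that contains $C$ but not $z$, for instance a subgradient projection. Then $(w-z)/\|w-z\|$ is a cut, however poorly $w$ approximates the exact projection.

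Finitely many feasible inexact projections with a fixed $\theta<1$ also give a cut. Indeed, if $w\in P_C(z,x,\theta)$, then
$$
\langle w-z,u-z\rangle\ge\|w-z\|^2-\theta\|x-z\|^2\qquad (u\in C).
$$
Either the right side is nonnegative, and $(w-z)/\|w-z\|$ is a cut, or $\|w-z\|<\sqrt\theta\|x-z\|$. In the second case we repeat with $w$ in place of $x$. The process ends because $\dist(z,C)>0$.
\end{remark}

\section{Inexact Newton method with finitely many projections}\label{sec:main}
We first determine how much of the progress of a Newton step an inexact projection can destroy. For $\theta>0$ and $a,b\ge0$, let $h=h(a,b)$ be the positive root of
\begin{equation}\label{eq:h}
h(h-b)=\theta\left[(1+a)^2+b^2\right].
\end{equation}
Note that $h>b$. For $0\le q\le1$, define
\begin{equation}\label{eq:rho}
\rho(q,\theta):=\max\left\{\sqrt{a^2+h(a,b)^2}:\ a,b\ge0,\ a^2+b^2\le q^2\right\}.
\end{equation}
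The function $\rho$ is continuous and nondecreasing in each variable, and $\rho(0,\theta)=\sqrt\theta$.

\begin{lemma}\label{lem:rho}
Let $\theta>0$ and $0\le q\le1$.
\begin{itemize}
\item[(i)] If $x,u\in C$, $\|y-u\|\le q\|x-u\|$ and $w\in P_C(y,x,\theta)$, then $\|w-u\|\le\rho(q,\theta)\|x-u\|$.
\item[(ii)] We have $\rho(q,\theta)\le q/2+\sqrt{q^2/4+\theta(1+q)^2}\le q+\sqrt\theta(1+q)$. In particular, $\rho(q,\theta)<1$ whenever $\theta<(1-q)/(1+q)^2$.
\item[(iii)] If $\rho(q,\theta)\le1$, then $\rho(q,\theta)\ge q+\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $x=u$, then $y=u$, and Definition~\ref{def:proj} with $z=u$ gives $w=u$. Otherwise we translate and rescale so that $u=0$ and $\|x\|=1$. Put $a:=-\langle y,x\rangle$, $v:=y+ax$ and $b:=\|v\|$. Then
$$
v\perp x,\qquad a^2+b^2=\|y\|^2\le q^2,\qquad \|y-x\|^2=(1+a)^2+b^2 .
$$
For $\tau\in[0,1]$ we have $\tau x\in C$. Definition~\ref{def:proj} with $z=\tau x$ and the Cauchy--Schwarz inequality give
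\begin{equation}\label{eq:tau}
\|w\|^2-\|y+\tau x\|\,\|w\|\le\theta\|y-x\|^2+\tau a .
\end{equation}

If $a\le0$, then $\|y-x\|^2\le1+\|y\|^2$. Taking $\tau=0$, we get $\|w\|\le h(0,\|y\|)\le\rho(q,\theta)$.

If $a>0$, let $h:=h(a,b)$, $\gamma:=b/h\in[0,1)$ and $\ell:=\sqrt{a^2+h^2}$. Take $\tau:=a(1-\gamma)\in[0,1]$. The vector $y+\tau x=v-\gamma ax$ has norm $\gamma\ell$. By \eqref{eq:h}, the right side of \eqref{eq:tau} equals $(1-\gamma)(h^2+a^2)$. Thus \eqref{eq:tau} reads
$$
(\|w\|-\ell)\left(\|w\|+(1-\gamma)\ell\right)\le0,
$$
and so $\|w\|\le\ell\le\rho(q,\theta)$.

(ii) Let $(a,b)$ attain the maximum $\rho$ in \eqref{eq:rho}. By \eqref{eq:h} and the Cauchy--Schwarz inequality,
$$
\rho^2=a^2+bh+\theta\left[(1+a)^2+b^2\right]\le q\rho+\theta(1+q)^2 .
$$
Solving this quadratic inequality gives the assertions.

(iii) For $h:=h(0,q)$ we have $0<h\le\rho(q,\theta)\le1$. Hence $h-q=\theta(1+q^2)/h\ge\theta$.
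\end{proof}

The second lemma produces a feasible point near a point $u\in C$ that is known only approximately.

\begin{lemma}\label{lem:anchor}
Let $A$ be an affine subspace, and let $c\in A$ and $r>0$ satisfy $\bar B_r(c)\cap A\subset C$. Let $p$ be the orthogonal projection of $y\in\R^n$ onto $A$, and let $z:=(p+tc)/(1+t)$ with $t>0$. For every $u\in C\cap A$,
$$
\|z-u\|\le\|y-u\|+t\|c-u\|,
$$
and $z\in C$ if $t\ge\|y-u\|/r$.
\end{lemma}

\begin{proof}
Since $u\in A$, we have $\|p-u\|\le\|y-u\|$, which gives the estimate. Moreover,
$$
z=\frac1{1+t}\,u+\frac t{1+t}\left(c+\frac{p-u}{t}\right).
$$
If $t\ge\|y-u\|/r$, the point in parentheses lies in $\bar B_r(c)\cap A$, and $z\in C$ by convexity.
\end{proof}

Our first algorithm, for $m=n$, builds $A$ and $c$ from its own iterates.

\medskip\hrule
\begin{algorithm}\label{alg:anchor}
{\bf Anchored inexact Newton-InexP method}
\begin{description}
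\item[Step 0.] Choose $\theta\in(0,1)$, $\mu\in[0,1]$, forcing terms $\eta_k\ge0$ and $x_0\in C$. Choose a nonempty affinely independent set $Z\subset C$, for instance $Z=\{x_0\}$. Put $\beta_{-1}=1$ and $k=0$.
\item[Step 1.] Stop if $f(x_k)=0$. Otherwise find $y_k$ satisfying \eqref{eq:newton}, and put $s_k=\|y_k-x_k\|$.
\item[Step 2.] Let $c$ be the barycenter of $Z$, and let $p_k$ be the orthogonal projection of $y_k$ onto $\aff Z$. Let $\beta_k$ be the first of the numbers $\beta_{k-1}/2,\ \beta_{k-1},\ 2\beta_{k-1},\ 4\beta_{k-1},\dots$ for which
$$
z_k:=\frac{p_k+t_kc}{1+t_k}\in C,\qquad\text{where } t_k:=\beta_ks_k^{1+\mu}.
$$
\item[Step 3.] If $\|z_k-y_k\|\le\theta s_k/2$, put $x_{k+1}=z_k$. Otherwise compute $x_{k+1}\in P_C(y_k,x_k,\theta)$, and add $x_{k+1}$ to $Z$ if $x_{k+1}\notin\aff Z$.
\item[Step 4.] Increase $k$ by one and return to Step~1.
\end{description}
\end{algorithm}
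\hrule\medskip

\begin{remark}
Algorithm~\ref{alg:anchor} accesses $C$ through the same two operations as the Newton-InexP method: membership tests and feasible inexact projections. The set $Z$ never has more than $n+1$ points. If an orthonormal basis for the directions of $\aff Z$ is stored, then $p_k$ costs $O(n|Z|)$ arithmetic operations. The set $C$ may be unbounded and may have empty interior.
\end{remark}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $m=n$ and $\bar x\in S$. Let $\delta,\Gamma,\lambda>0$, and let $\omega:[0,\delta]\to[0,\infty)$ be nondecreasing. Suppose that, for all $x\in C\cap B_\delta(\bar x)$ and $V\in\partial f(x)$, the matrix $V$ is nonsingular and
\begin{equation}\label{eq:A}
\begin{gathered}
\|f(x)\|\le\Gamma\|x-\bar x\|,\qquad \|V^{-1}\|\le\lambda,\\
\|f(x)-V(x-\bar x)\|\le\omega(\|x-\bar x\|)\,\|x-\bar x\|.
\end{gathered}
\end{equation}
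Let $\eta\ge0$ and $\theta\in(0,1)$ satisfy
\begin{equation}\label{eq:region}
q:=\lambda\left(\eta\Gamma+\omega(\delta)\right)<1,\qquad\rho(q,\theta)<1 .
\end{equation}
If $x_0\in C\cap B_\delta(\bar x)$ and $\eta_k\le\eta$ for all $k$, then Algorithm~\ref{alg:anchor} is well defined and its iterates stay in $C\cap B_\delta(\bar x)$. Either it stops at $\bar x$, or the following hold.
\begin{itemize}
\item[(i)] With $q_k:=\lambda(\eta_k\Gamma+\omega(\|x_k-\bar x\|))\le q$,
\begin{equation}\label{eq:lin}
\|x_{k+1}-\bar x\|\le\rho(q_k,\theta)\,\|x_k-\bar x\|,\qquad k=0,1,\dots,
\end{equation}
so $x_k\to\bar x$ Q-linearly. This also holds for the Newton-InexP method with $\theta_k\le\theta$.
\item[(ii)] If $\omega(t)\to0$ as $t\downarrow0$ and $\eta_k\to0$, then only finitely many inexact projections are computed, and $x_k\to\bar x$ Q-superlinearly.
\item[(iii)] If $\mu>0$, $\omega(t)=O(t^\mu)$ and $\eta_k=O(\|f(x_k)\|^\mu)$, then (ii) applies and the order of convergence is $1+\mu$.
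\item[(iv)] If $\mu=0$, or under the assumptions of (iii), the first $N$ iterations make at most $2N+O(1)$ membership tests.
\end{itemize}
\end{theorem}

\begin{proof}
Write $e_k:=\|x_k-\bar x\|$, and suppose that $x_k\in C\cap B_\delta(\bar x)$. If $f(x_k)=0$, then \eqref{eq:A} gives $e_k\le\lambda\omega(\delta)e_k\le qe_k$, so $x_k=\bar x$. Otherwise $e_k>0$, and $y_k$ exists because $V_k$ is nonsingular. From
$$
V_k(y_k-\bar x)=\left[f(x_k)+V_k(y_k-x_k)\right]-\left[f(x_k)-V_k(x_k-\bar x)\right],
$$
together with \eqref{eq:newton} and \eqref{eq:A}, we obtain
\begin{equation}\label{eq:y}
\|y_k-\bar x\|\le q_ke_k,\qquad 0<(1-q)e_k\le s_k\le2e_k .
\end{equation}
The barycenter $c$ lies in the relative interior of the simplex with vertex set $Z$, and this simplex lies in $C$. Hence $\bar B_r(c)\cap\aff Z\subset C$ for some $r>0$. Lemma~\ref{lem:anchor} with $u=c$ shows that Step~2 terminates.

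If $x_{k+1}\in P_C(y_k,x_k,\theta)$, then \eqref{eq:lin} follows from Lemma~\ref{lem:rho}(i). This case covers every step of the Newton-InexP method, since $y_k\in P_C(y_k,x_k,\theta)$ when $y_k\in C$. If instead the test in Step~3 accepts $z_k$, then \eqref{eq:y} and Lemma~\ref{lem:rho}(iii) give
$$
e_{k+1}\le q_ke_k+\theta s_k/2\le(q_k+\theta)e_k\le\rho(q_k,\theta)e_k .
$$
In both cases $x_{k+1}\in C\cap B_\delta(\bar x)$. By induction, the algorithm is well defined and (i) holds.

Consider now an infinite run. Each change of $Z$ raises the dimension of $\aff Z$, so $Z$ is constant from some iteration $k_0\ge1$ on. Let $A$ be its final affine hull and $c$ its final barycenter, and fix $r>0$ with $\bar B_r(c)\cap A\subset C$. By Steps~2 and~3, every $x_k$ with $k\ge1$ belongs to $A$. Since $A$ is closed and $x_k\to\bar x$, we conclude that
$$
\bar x\in C\cap A .
$$
Thus Lemma~\ref{lem:anchor} applies with $u=\bar x$ at every iteration $k\ge k_0$.

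For such $k$, either $\beta_k=\beta_{k-1}/2$, or the value $\beta_k/2$ was tried and rejected. In the second case, Lemma~\ref{lem:anchor} implies $(\beta_k/2)s_k^{1+\mu}<q_ke_k/r$. Using \eqref{eq:y}, and setting $K:=2/(r(1-q)^2)$, we get in both cases
\begin{equation}\label{eq:beta}
\beta_k\le\max\left\{\beta_{k-1}/2,\ Kq_ke_k^{-\mu}\right\}.
\end{equation}
The estimate in Lemma~\ref{lem:anchor} and \eqref{eq:y} also give
\begin{equation}\label{eq:z}
\|z_k-\bar x\|\le\left(q_k+4\|c-\bar x\|\,\beta_ke_k^\mu\right)e_k .
\end{equation}

To prove (ii), note that $q_k\to0$, and put $\sigma_k:=\beta_ke_k^\mu$. Since $e_k\le e_{k-1}$, inequality \eqref{eq:beta} yields $\sigma_k\le\max\{\sigma_{k-1}/2,Kq_k\}$. Hence $\{\sigma_k\}$ is bounded and $\limsup\sigma_k\le\frac12\limsup\sigma_k$, so $\sigma_k\to0$. By \eqref{eq:z} and \eqref{eq:y},
$$
\|z_k-\bar x\|=o(e_k),\qquad\|z_k-y_k\|=o(e_k)=o(s_k).
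$$
Therefore Step~3 accepts $z_k$ for all large $k$. No further projection is computed, and $e_{k+1}=o(e_k)$.

Under the assumptions of (iii), we have $q_k=O(e_k^\mu)$. Then $\{\beta_k\}$ is bounded by \eqref{eq:beta}. Since $x_{k+1}=z_k$ for large $k$, inequality \eqref{eq:z} gives $e_{k+1}=O(e_k^{1+\mu})$.

Finally, iteration $k$ makes $2+\log_2(\beta_k/\beta_{k-1})$ membership tests. The first $N$ iterations therefore make $2N+\log_2\beta_{N-1}$ tests. In both cases of (iv), $\{\beta_k\}$ is bounded by \eqref{eq:beta}, and (iv) follows.
\end{proof}

The next remark compares this result with the main theorem of \cite{OF}.

\begin{remark}
The assumptions of \cite[Theorem~2]{OF} give \eqref{eq:A} with $\lambda=\lambda_{\bar x}/(1-\epsilon\lambda_{\bar x})$ and $\omega(t)=\epsilon t^\mu$, in the notation used there. They also make \eqref{eq:old} less than one, that is,
$$
\theta<\frac{(1-q)^2}{2(1+q)^2}.
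$$
By Lemma~\ref{lem:rho}(ii), condition \eqref{eq:region} enlarges this bound by a factor of at least $2/(1-q)$. Every $\theta<1$ is admissible when $q$ is small. For $\mu=0$, the proof of superlinear convergence in \cite{OF} takes $\epsilon$ arbitrarily small, which is our condition $\omega(t)\to0$. Parts (ii) and (iii) thus give the rates of that theorem with no decay of the projection tolerance.
\end{remark}

\begin{remark}
The radius $\delta$ does not depend on the shape of $C$. In general, the number of projections and the constant in (iii) depend on the run, through $c$ and $r$. They are explicit if the initial set satisfies $\aff Z=\aff C$, because $Z$ then never changes and \eqref{eq:beta} and \eqref{eq:z} hold for all $k\ge0$. Suppose that $\mu>0$ and $q_k\le Me_k^\mu$, and put $E:=2M+4\|c-\bar x\|\max\{1,KM\}$. Then $\|z_k-\bar x\|$ and $\|z_k-y_k\|$ are at most $Ee_k^{1+\mu}$. Hence no projection is computed once
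$$
\left(\rho(q,\theta)^k\,\delta\right)^\mu\le\frac{\theta(1-q)}{2E}.
$$
\end{remark}

Our second result uses only cuts, and it allows $m\ne n$ and nonisolated solutions. It applies to any rule for computing $y_k$ from $x_k$ that has the following property. Section~\ref{sec:special} verifies the property for inexact Newton and Levenberg--Marquardt steps.

\begin{definition}\label{def:rule}
A \emph{step rule of order} $1+\mu$ at $\bar x\in S$, with $0<\mu\le1$ and constants $\delta,\Gamma,M>0$, returns for each $x\in C\cap B_\delta(\bar x)$ a point $y\in\R^n$ such that
\begin{equation}\label{eq:B}
\|y-x\|\le M\|f(x)\|,\qquad\dist(y,S)\le M\|f(x)\|^{1+\mu}.
\end{equation}
Here $\Gamma$ is such that $\|f(x)\|\le\Gamma\dist(x,S)$ on $C\cap B_\delta(\bar x)$. For small $\delta$, it exists by local Lipschitz continuity.
\end{definition}

Such a rule tolerates perturbations of the size of its own error. We write $\phi_k:=\|f(x_k)\|$.

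\begin{lemma}\label{lem:pert}
Consider a step rule of order $1+\mu$. Let $D\ge0$ and $0<\delta'\le\delta$, and let $x_0\in C$ satisfy
\begin{equation}\label{eq:start}
D\phi_0^\mu\le1,\qquad\Gamma(M+D)\phi_0^\mu\le\tfrac12,\qquad\|x_0-\bar x\|+2(M+1)\phi_0<\delta' .
\end{equation}
Call $z$ \emph{$k$-admissible} if $\|z-y_k\|\le D\phi_k^{1+\mu}$. If $x_{j+1}$ belongs to $C$ and is $j$-admissible for every $j<k$, then $x_k$ and all $k$-admissible points lie in $B_{\delta'}(\bar x)$. If this holds for every $j$, then $\{x_k\}$ converges to a point of $S$ with order $1+\mu$.
\end{lemma}

\begin{proof}
We prove by induction that $\phi_k\le\phi_0$ and $\|x_k-\bar x\|+2(M+1)\phi_k<\delta'$. Assume this for $k$. By \eqref{eq:B} and \eqref{eq:start}, a $k$-admissible point $z$ satisfies $\|z-x_k\|\le(M+1)\phi_k$, so $z\in B_{\delta'}(\bar x)$. If $x_{k+1}\in C$ is $k$-admissible, then
$$
\phi_{k+1}\le\Gamma\dist(x_{k+1},S)\le\Gamma(M+D)\phi_k^{1+\mu}\le\phi_k/2 ,
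$$
and both inequalities pass to $k+1$.

For an infinite sequence, summing the step lengths shows that $x_k\to x^*\in S$ with $\|x_k-x^*\|\le2(M+1)\phi_k$. Since $\phi_k\le\Gamma\|x_k-x^*\|$, we conclude that
\[
\|x_{k+1}-x^*\|\le2(M+1)(M+D)\Gamma^{2+\mu}\|x_k-x^*\|^{1+\mu}.\qedhere
\]
\end{proof}

The second algorithm adds up all its cuts in one vector $d$, which is never reset.

\medskip\hrule
\begin{algorithm}\label{alg:cuts}
{\bf Newton-type method with accumulated cuts}
\begin{description}
\item[Step 0.] Choose $x_0\in C$ and a step rule of order $1+\mu$. Put $d=0$ and $k=0$.
\item[Step 1.] Stop if $f(x_k)=0$. Otherwise obtain $y_k$ from the step rule.
\item[Step 2.] Put $z=y_k+\phi_k^{1+\mu}d$. If $z\notin C$, obtain a cut $\nu$ at $z$, replace $d$ by $d+\nu$, and repeat Step~2.
\item[Step 3.] Put $x_{k+1}=z$, increase $k$ by one, and return to Step~1.
\end{description}
\end{algorithm}
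\hrule\medskip

\begin{theorem}\label{th:cuts}
Consider a step rule of order $1+\mu$ at $\bar x\in S$. Suppose that $C$ contains a ball $\bar B_r(c)$, which need not be known, and put $R:=\|c-\bar x\|/r$. Let $x_0\in C$ satisfy \eqref{eq:start} with
$$
D:=2(2M+1)R,\qquad\delta':=\min\{\delta,r/2\},
$$
as does every $x_0\in C$ close enough to $\bar x$. Then Algorithm~\ref{alg:cuts} is well defined, its iterates belong to $C$, and it uses at most
$$
4(2M+1)R^2
$$
cuts in the whole run. Either it stops at a solution, or it converges to a solution with order $1+\mu$.
\end{theorem}

\begin{proof}
We claim that at the start of each execution of Step~2,
\begin{equation}\label{eq:perc}
\|d\|^2\le(2M+1)j,\qquad\langle d,c-\bar x\rangle\ge jr/2,
\end{equation}
where $j$ is the number of cuts used so far. These inequalities imply $j\le2R\|d\|$, and hence
\begin{equation}\label{eq:count}
\|d\|\le D,\qquad j\le2RD=4(2M+1)R^2 .
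\end{equation}

The claim holds initially. Suppose that it has held up to and including the current execution, which belongs to iteration $k$. By \eqref{eq:count}, all points tested so far, including the current point $z$, are admissible for their iterations. Lemma~\ref{lem:pert} then gives $x_k\in B_\delta(\bar x)$ and $\|z-\bar x\|<r/2$. If $z\in C$, then $d$ and $j$ do not change.

Otherwise, let $\nu$ be the cut. Definition~\ref{def:cut} with $u=c-r\nu\in C$ yields
$$
\langle\nu,c-\bar x\rangle\ge r+\langle\nu,z-\bar x\rangle\ge r/2 .
$$
Next let $u$ be a point of $S\subset C$ nearest to $y_k$. Definition~\ref{def:cut} and \eqref{eq:B} yield
$$
\phi_k^{1+\mu}\langle\nu,d\rangle\le\langle\nu,u-y_k\rangle\le M\phi_k^{1+\mu}.
$$
Therefore $\|d+\nu\|^2\le\|d\|^2+2M+1$, and \eqref{eq:perc} holds for $d+\nu$ and $j+1$. This proves the claim.

By \eqref{eq:count}, the total number of cuts obeys the stated bound, so Step~2 always terminates. Each $x_{k+1}$ belongs to $C$ and is $k$-admissible, and Lemma~\ref{lem:pert} gives the convergence.
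\end{proof}

\begin{remark}
If infeasible iterates are acceptable, the question in \cite[Section~6]{OF} has a simple answer for the infeasible projections of Remark~\ref{rem:cut}. Projecting $y_k$ onto a closed convex superset of $C$ does not increase its distance to $S$, so nothing is lost from the Newton estimate. Theorem~\ref{th:cuts} shows more: a bounded number of these projections makes every iterate feasible. The bound is independent of the accuracy, and it involves the dimension only through $M$ and $R$. By Remark~\ref{rem:cut}, Algorithm~\ref{alg:cuts} can also be run with finitely many feasible inexact projections of any fixed tolerance $\theta<1$.
\end{remark}

\section{Special cases}\label{sec:special}
We now verify the assumptions of Section~\ref{sec:main} in the settings of \cite{OF} and \cite{GGO}. We then treat sets given by linear minimization.

\subsection{Under semismooth condition}
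The following result strengthens \cite[Theorem~5]{OF}.

\begin{theorem}\label{th:ss}
Let $f$ be semismooth and regular at $\bar x\in S$, with $\|f(x)\|\le\Gamma\|x-\bar x\|$ near $\bar x$. Put $\lambda_0:=\max\{\|V^{-1}\|:V\in\partial f(\bar x)\}$. Let $\theta\in(0,1)$ and $\eta\ge0$ satisfy
$$
\eta\lambda_0\Gamma<1,\qquad\rho(\eta\lambda_0\Gamma,\theta)<1 .
$$
Then there is $\delta>0$, independent of $C$, such that Algorithm~\ref{alg:anchor} with $x_0\in C\cap B_\delta(\bar x)$ and $\eta_k\le\eta$ stops at $\bar x$ or converges Q-linearly to $\bar x$. If $\eta_k\to0$, it computes finitely many projections and the convergence is Q-superlinear.

If $f$ is $\mu$-order semismooth at $\bar x$ and $\eta_k\le\eta\min\{1,\|f(x_k)\|^\mu\}$, then Algorithm~\ref{alg:anchor} with parameter $\mu$ has order $1+\mu$. In this case \eqref{eq:newton} is also a step rule of order $1+\mu$.
\end{theorem}

\begin{proof}
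By \cite[Lemma~4]{OF}, for each $\lambda>\lambda_0$, all $V\in\partial f(x)$ with $x$ near $\bar x$ are nonsingular and satisfy $\|V^{-1}\|\le\lambda$. Let $\omega(t)$ be the supremum of $\|f(x)-V(x-\bar x)\|/\|x-\bar x\|$ over $0<\|x-\bar x\|\le t$ and $V\in\partial f(x)$, with $\omega(0):=0$. Then $\omega(t)\to0$, and $\omega(t)=O(t^\mu)$ in the $\mu$-order case. Since $\rho$ is continuous, \eqref{eq:region} holds for $\lambda$ close to $\lambda_0$ and small $\delta$. Theorem~\ref{th:main} gives the assertions on Algorithm~\ref{alg:anchor}.

For the last assertion, \eqref{eq:A} gives $e_k\le\lambda\phi_k+qe_k$, so $e_k\le\lambda\phi_k/(1-q)$. Then \eqref{eq:y} yields $s_k=O(\phi_k)$ and $\|y_k-\bar x\|=O(\phi_k^{1+\mu})$, with constants independent of $x_k$. This is \eqref{eq:B}.
\end{proof}

\subsection{Under radial H\"older condition on the derivative}
Let $m=n$, let $f$ be continuously differentiable, and let $f'(\bar x)$ be nonsingular at $\bar x\in S$. Put $\lambda_0:=\|f'(\bar x)^{-1}\|$. Suppose that, on a ball $B_{\bar r}(\bar x)\subset\Omega$, we have $\|f(x)\|\le\Gamma\|x-\bar x\|$ and
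$$
\|f'(x)-f'(\bar x+\tau(x-\bar x))\|\le L(1-\tau^\mu)\|x-\bar x\|^\mu\qquad(0\le\tau\le1),
$$
where $L>0$ and $0<\mu\le1$.

\begin{theorem}\label{th:holder}
Let $\theta\in(0,1)$, $\bar q:=\sup\{q\in[0,1]:\rho(q,\theta)<1\}$ and $\eta\lambda_0\Gamma<\bar q$. Then Theorem~\ref{th:main} applies, with $\omega(t)=\mu Lt^\mu/(1+\mu)$, for every $\delta\in(0,\bar r]$ such that
\begin{equation}\label{eq:radius}
\delta^\mu<\frac{(1+\mu)(\bar q-\eta\lambda_0\Gamma)}{\lambda_0L\,[\mu+(1+\mu)\bar q]} .
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:radius} implies $\lambda_0L\delta^\mu<1$. The H\"older condition with $\tau=0$ and the Banach lemma give $\|f'(x)^{-1}\|\le\lambda:=\lambda_0/(1-\lambda_0L\delta^\mu)$ on $B_\delta(\bar x)$. Integrating the H\"older condition over $\tau$ gives the last inequality in \eqref{eq:A}. With these values, \eqref{eq:radius} is equivalent to $\lambda(\eta\Gamma+\omega(\delta))<\bar q$, which implies \eqref{eq:region}.
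\end{proof}

\begin{remark}
The radius in \cite[Theorem~3]{OF} is \eqref{eq:radius} with $\bar q$ replaced by $(1-\sqrt{2\theta})/(1+\sqrt{2\theta})$. By Lemma~\ref{lem:rho}(ii), $\bar q$ is strictly larger, and the right side of \eqref{eq:radius} increases with $\bar q$.
\end{remark}

\subsection{Under error bound condition}
We next consider the assumptions of \cite{GGO}, which allow nonisolated solutions.

\begin{theorem}\label{th:lm}
Let $f:\Omega\to\R^m$ have a Lipschitz continuous derivative near $\bar x\in S$. Suppose that $\dist(x,S)\le\lambda\|f(x)\|$ for all $x$ in a neighborhood of $\bar x$ in $\R^n$. Then
$$
y=x-\left(f'(x)^Tf'(x)+\|f(x)\|^2I\right)^{-1}f'(x)^Tf(x),
$$
with $y=x$ when $f(x)=0$, is a step rule of order $2$. Consequently, if $C$ has interior points, Algorithm~\ref{alg:cuts} with this rule is locally Q-quadratically convergent and uses a bounded number of cuts.
\end{theorem}

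\begin{proof}
By \cite[Proposition~3]{GGO}, for $x$ near $\bar x$,
$$
\|y-x\|=O(\dist(x,S)),\qquad\|f(x)+f'(x)(y-x)\|=O(\dist(x,S)^2).
$$
Taylor's formula gives $\|f(y)\|=O(\dist(x,S)^2)$. The error bound, applied at $x$ and at $y$, now gives \eqref{eq:B} with $\mu=1$. The rest is Theorem~\ref{th:cuts}.
\end{proof}

\subsection{Under compactness of the constraint set}
The conditional gradient procedure accesses a compact set $C$ by minimizing linear functions over it. In this setting even the membership tests can be avoided. The computation of the affine hull below is classical; see \cite{GLS}.

\begin{theorem}\label{th:lmo}
Let $C$ be compact and $z_0\in C$. With $2n$ linear minimizations over $C$, one can find an affinely independent set $Z\subset C$ with $\aff Z=\aff C$. Let $c$ be its barycenter, and let $r>0$ be such that $\bar B_r(c)\cap\aff Z$ lies in the convex hull of $Z$.

Consider a step rule of order $1+\mu$ at $\bar x\in S$, and fix $\beta\ge M/r$. Let $p_k$ be the orthogonal projection of $y_k$ onto $\aff Z$, and, while $f(x_k)\neq0$, put
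$$
x_{k+1}=\frac{p_k+t_kc}{1+t_k},\qquad t_k=\beta\|f(x_k)\|^{1+\mu}.
$$
For every $x_0\in C$ close enough to $\bar x$, all iterates belong to $C$. They either reach a solution or converge to one with order $1+\mu$. No further access to $C$ is needed.
\end{theorem}

\begin{proof}
Start with $Z=\{z_0\}$ and $N=\{0\}$, and write $W:=\operatorname{span}(Z-z_0)$. Throughout, $N$ is a subspace orthogonal to $C-z_0$. While $W+N\ne\R^n$, choose a nonzero $g\perp W+N$, and minimize $\langle g,\cdot\rangle$ and $\langle-g,\cdot\rangle$ over $C$. If one of the two minimizers $z$ has $\langle g,z-z_0\rangle\ne0$, add one such point to $Z$. Otherwise $g\perp C-z_0$, and we replace $N$ by $N+\R g$. Each round raises $\dim(W+N)$ by one. After $n$ rounds, $C-z_0\subset N^\perp=W$, so $\aff Z=\aff C$.

Let $x_k\in C\cap B_\delta(\bar x)$, and let $u$ be a point of $S$ nearest to $y_k$. By \eqref{eq:B}, $t_k\ge\|y_k-u\|/r$. Lemma~\ref{lem:anchor} gives $x_{k+1}\in C$ and
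$$
\|x_{k+1}-y_k\|\le2\|y_k-u\|+t_k\|c-u\|\le(2M+\beta\diam C)\,\phi_k^{1+\mu}.
$$
The result follows by induction from Lemma~\ref{lem:pert}, with $D=2M+\beta\diam C$ and $\delta'=\delta$.
\end{proof}

\section{Worst-case examples}\label{sec:ex}
The examples in this section mark the limits of the results. The first shows that $\rho$ is the exact worst-case rate of the Newton-InexP method, as a function of $q$ and $\theta$.

\begin{proposition}\label{pr:exact}
Let $0<q'<q<1$ and $\theta\in(0,1)$. There are $\eta>0$, a polyhedral cone $C\subset\R^3$, and a function $f:\R^3\to\R^3$ with the following properties. The function is regular and $1$-order semismooth at its zero $\bar x=0$, and it satisfies \eqref{eq:A} on $\R^3$ with $\omega\equiv0$ and $\lambda\eta\Gamma\le q$. For every $\tau>0$, the Newton-InexP method with $\eta_k\equiv\eta$ and $\theta_k\equiv\theta$ has a run with
$$
\|x_k\|=\tau\rho(q',\theta)^k,\qquad k=0,1,\dots
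$$
\end{proposition}

\begin{proof}
Let $(a,b)$ attain $\rho:=\rho(q',\theta)$ in \eqref{eq:rho}. In $\R^2$, put
$$
u:=(1,0),\qquad v:=(-a,b),\qquad w:=(-a,h(a,b)).
$$
Then $\|v\|\le q'$ and $\|w\|=\rho$. Let $Q$ be the reflection that exchanges $u$ and $w/\rho$. The convex cone $T$ generated by $u$ and $w$ is invariant under $Q$. By \eqref{eq:h}, $\langle v-w,u\rangle=0$ and $\langle v-w,w\rangle=-\theta\|v-u\|^2$. Hence
\begin{equation}\label{eq:cone}
\langle v-w,z-w\rangle\le\theta\|v-u\|^2\qquad(z\in T).
\end{equation}

Let $C:=T\times\{0\}$ and $0<\eta<1$. For $(\xi,\zeta)\in\R^2\times\R$, write $\zeta_\pm:=\max\{\pm\zeta,0\}$, and define $f(\xi,\zeta):=(\xi-g(\xi,\zeta),\zeta)$, where
$$
g(\xi,\zeta):=\frac1\eta\left(\min\{\zeta_+,\eta^2\|\xi\|\}\,v+\min\{\zeta_-,\eta^2\|\xi\|\}\,Qv\right).
$$
The function $f$ is Lipschitz continuous, directionally differentiable and positively homogeneous. Euler's identity passes to limits and convex combinations, so $Vx=f(x)$ for all $V\in\partial f(x)$. Thus we may take $\omega\equiv0$. Since $\|g(\xi,\zeta)\|\le\eta\|\xi\|$, we may take $\Gamma=1+\eta$.

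The function $g$ is $\eta$-Lipschitz in $\xi$ and $(q'/\eta)$-Lipschitz in $\zeta$. Therefore every generalized Jacobian of $f$ has the form
$$
V=\begin{pmatrix}I-G&-p\\0&1\end{pmatrix},\qquad\|G\|\le\eta,\quad\|p\|\le q'/\eta .
$$
Such a matrix is nonsingular, with $\|V^{-1}\|\le\lambda:=(1+q'/\eta)/(1-\eta)$. For small $\eta$,
$$
\lambda\eta\Gamma=\frac{(q'+\eta)(1+\eta)}{1-\eta}\le q .
$$

Now set
$$
x_k:=\tau\rho^k(Q^ku,0),\qquad y_k:=\tau\rho^k\left(Q^kv,(-1)^k\eta\right).
$$
Approaching $x_k$ from the side where $\zeta$ has the sign $(-1)^k$, we see that $\partial f(x_k)$ contains the matrix $V_k$ with $G=0$ and $p=(-1)^kQ^kv/\eta$. Since $f(x_k)=x_k=V_kx_k$,
$$
f(x_k)+V_k(y_k-x_k)=V_ky_k=\tau\rho^k\left(0,(-1)^k\eta\right).
$$
This vector has norm $\eta\|f(x_k)\|$, so \eqref{eq:newton} holds. Finally, $y_k\notin C$, $\|y_k-x_k\|\ge\tau\rho^k\|v-u\|$, and $x_{k+1}=\tau\rho^k(Q^kw,0)$. Hence $x_{k+1}\in P_C(y_k,x_k,\theta)$ by \eqref{eq:cone}.
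\end{proof}

Letting $q'\uparrow q$ shows that no factor smaller than $\rho(q,\theta)$ is valid for that method. If $\rho(q,\theta)>1$, it can diverge from points arbitrarily close to the solution.

\begin{remark}
Parts (ii) and (iii) of Theorem~\ref{th:main} are false for the original method. Take $f(x)=x-x^2$, $C=[0,1/4]$, $\eta_k=0$ and $\theta_k<1$. For $x_k>0$, the Newton point is $y_k=-x_k^2/(1-2x_k)\in[-2x_k^2,0)$. The point
$$
w:=\max\{0,\ y_k+\sqrt{\theta_k}\,(x_k-y_k)\}
$$
belongs to $P_C(y_k,x_k,\theta_k)$. Indeed, either it is the exact projection, or $(w-y_k)(w-z)\le(w-y_k)^2=\theta_k(x_k-y_k)^2$ for all $z\in C$. The choice $x_{k+1}=w$ gives $x_{k+1}\ge\sqrt{\theta_k}\,x_k-2x_k^2$. On an infinite run of this kind, superlinear convergence forces $\theta_k\to0$, and order $1+\mu$ forces $\theta_k=O(|f(x_k)|^{2\mu})$. With a constant $\theta_k>0$ and small $x_0>0$, the run is infinite and only linear.
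\end{remark}

Algorithm~\ref{alg:cuts} makes at most $N+4(2M+1)R^2$ membership tests in $N$ iterations. A resisting oracle in the style of \cite{NY} shows that a term of order $R^2$ is unavoidable in high dimension.

\begin{proposition}\label{pr:lower}
Let $j\ge1$, $n\ge2j+1$ and $x_0\in\R^n$, with $\tau:=\|x_0\|>0$. Consider a deterministic method that accesses $C$ only by membership tests, each negative answer coming with a cut. Suppose that it evaluates $f$ and $f'$ only at $x_0$ and at points that have passed a test. Then there are a polyhedron $C\ni x_0$ and a smooth $f$ with the following properties. The function is arbitrarily $C^2$-close to the identity, and its zero $\bar x\in C$ is arbitrarily close to $0$. The set contains a ball with $R^2=4j$. None of the first $j$ tested points lies in $C\cap B_{\tau/2}(0)$.
\end{proposition}

\begin{proof}
Fix a small $\sigma\in(0,\tau/(4\sqrt j))$, and answer all evaluations as if $f$ were the identity. When the $i$th point $z_i$ is tested, choose a unit vector $\nu_i$ orthogonal to $x_0,z_1,\dots,z_i,\nu_1,\dots,\nu_{i-1}$. Put $g_i:=\nu_i+2\sigma x_0/\tau^2$. If $\langle g_l,z_i\rangle<\sigma$ for some $l\le i$, reject $z_i$ and return $g_l/\|g_l\|$. Otherwise accept $z_i$. If fewer than $j$ points are tested, add arbitrary ones. Define
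$$
C:=\{x:\ \langle g_l,x\rangle\ge\sigma,\ l=1,\dots,j\},\qquad\bar x:=\sigma\sum_{l=1}^j\nu_l .
$$

For $l\ge i$ we have $\langle g_l,z_i\rangle=2\sigma\langle x_0,z_i\rangle/\tau^2$, which does not depend on $l$. Hence all answers are correct for $C$, and $z_i\notin C$ whenever $\|z_i\|<\tau/2$. Both $x_0$ and $\bar x$ lie in $C$. Since $\|g_l\|\le2$, the set $C$ contains the ball of radius $1/2$ centered at $\bar x+\sum_l\nu_l$, for which $R=2\sqrt j$.

Finally, let $f(x):=x-\psi(x)\bar x$, where $\psi$ is a fixed smooth function equal to $1$ on $B_{\tau/4}(0)$ and to $0$ outside $B_{\tau/3}(0)$. Then $f(\bar x)=0$, and $f$ is the identity near $x_0$ and near every accepted point. As $\sigma\to0$, we have $\bar x\to0$, and $f$ tends to the identity in $C^2$.
\end{proof}

\begin{remark}
For methods that use only tests and cuts, the error bound in Theorem~\ref{th:lm} cannot be restricted to points of $C$. Take $f(a,b)=b$, $x_0=(0,\tau)$ and $C=\{(a,b):b\ge|a-\alpha|\}$, where $\alpha\in[-\tau,\tau]$ is unknown. The solution is $\bar x=(\alpha,0)$, and $\|x-\bar x\|\le\sqrt2|f(x)|$ on $C$. Every cut can be taken from $\{(\pm1,1)/\sqrt2\}$. A deterministic method therefore has at most $3^N$ possible outputs after $N$ tests. The values of $\alpha$ for which one of them is within $4^{-N}$ of $\bar x$ form a set of measure at most $2(3/4)^N$. By the Borel--Cantelli lemma, for almost every $\alpha$ the error exceeds $4^{-N}$ for all large $N$.
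\end{remark}

\section{Conclusions}\label{sec:concl}
For the Newton-InexP method of \cite{OF}, the factor $\rho(q,\theta)$ is the exact worst-case linear rate, and the decay conditions on the projection tolerance cannot be dropped. Those conditions disappear once the method exploits the feasibility of the solution. Under the same assumptions on the problem, finitely many projections with a fixed tolerance give feasible iterates with superlinear rate or order $1+\mu$. The order $1+\mu$ is also attained with a bounded number of infeasible projections when $C$ has interior points, and with $2n$ linear minimizations when $C$ is compact.

The price is that the constants in the order estimates depend on the shape of $C$, as do the neighborhoods in Theorems~\ref{th:cuts} and~\ref{th:lmo}. Our assumptions on $f$ are essentially those of \cite{OF,GGO}. The analysis is in exact arithmetic, and we have made no numerical experiments. In particular, an implementation of Algorithm~\ref{alg:anchor} would need a rank tolerance for $\aff Z$. It remains open whether, without an initial simplex, the number of fixed-tolerance projections can be bounded in terms of the problem data alone.

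\end{document}
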